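# The Price of Memory in Online Control with Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best $\ell_2$-gain attainable for an unknown, possibly underactuated linear system in dimension $d$. The dynamics contain a misspecification term of gain $h$, which may be nonlinear and time-varying and depends on the last $m$ states. The system matrices are bounded, and some bounded linear controller has $\mathcal H_\infty$ norm at most $\gamma$. Thus any $h<1/\gamma$ could be tolerated if the model were known.

For fixed $\gamma\ge4$ and $(2\gamma^2-5)^{-1/2}<h<1/\gamma$, we prove that the optimal gain in large dimension is
$$\exp\exp\Theta\big(d\min\{m,d\}\big).$$
With unlimited memory, as in the model of Chen, Ghai, Hazan and Megretski, this is $\exp\exp\Theta(d^2)$. Exhaustive search over controllers is then optimal up to the constant in the second exponent. The lower bound holds for randomized controllers, stable plants and a known control matrix. We also show that this cost of memory requires $h$ to be a substantial fraction of the margin: for fixed $h<1/(2\gamma)$, gain $\exp\exp O(d)$ is attainable for every $m$.

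## 1 Introduction

A controller designed for a known linear system tolerates unmodeled dynamics up to a margin given by the small gain theorem. The same margin is attainable when the system is unknown. Following Cusumano and Poolla (1988), one tries every controller in a fine net and discards each one that lets the state grow. The transient is very large: the net has $e^{\Theta(d^2)}$ elements, and each may multiply the state energy by a constant.

Chen et al. (2021) showed that fully actuated systems need much less. For fixed bounds on the system matrices, exploring along the standard basis gives robustness $\Omega(1/\sqrt d)$ with gain $\exp\tilde O(d)$. Exploring along a net of the sphere gives constant robustness with gain $\exp\exp O(d)$. For underactuated systems they analyze only exhaustive search. Their main open question is whether efficiency and optimal robustness can be combined in that case.

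There is a natural reason to expect that exhaustive search is wasteful. A matrix is determined to constant accuracy by its action on $e^{O(d)}$ vectors, so $e^{O(d)}$ experiments seem sufficient. We show that this reasoning is correct for memoryless misspecification and fails in general. A misspecification with memory can average its errors over many directions. It can then hide a matrix until the controller guesses it in many directions at once.

### 1.1 Our contributions

We consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t+f_t,\qquad w_t=\Delta_t(x_{t-m+1:t}),\qquad \|w_{1:t}\|\le h\|x_{1:t}\|. \tag{1}$$
Here $(A,B)$ is unknown and $f$ is an adversarial disturbance. We assume that the matrices are bounded and that some bounded linear controller has $\mathcal H_\infty$ norm at most $\gamma$. We call $1/\gamma$ the *margin*, and ask:

*How much better than exhaustive search can a controller be, if its robustness must be close to the margin?*

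In the following answers, $\gamma$, $h$ and the norm bound are fixed, and $d$ is large.

- If $\gamma\ge4$ and $(2\gamma^2-5)^{-1/2}<h<1/\gamma$, every controller has gain $\exp\exp\Omega(d\min\{m,d\})$. One example is $\gamma=4$, $h=1/5$. As $\gamma$ grows, the lower end of the range tends to a $1/\sqrt2$ fraction of the margin.
- For every $h<1/\gamma$, a matching gain of $\exp\exp O(d\min\{m,d\})$ is attainable.
- For every $h<1/(2\gamma)$, gain $\exp\exp O(d)$ is attainable even with unlimited memory. Hence the fraction $1/\sqrt2$ cannot be replaced by one below $1/2$.

The lower bound is information-theoretic. With unlimited memory, it forces the state to grow for $e^{\Omega(d^2)}$ steps after the disturbance has ended. For underactuated systems, optimal robustness is therefore incompatible with singly exponential gain and with stabilization in polynomial time.

Chen et al. (2021) also ask about misspecification that depends on the inputs. In that model our lower bound applies to fully actuated systems near their margin (Corollary 4). The controllers in our upper bounds are not computationally efficient.

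### 1.2 Related work

**Switching Control.** Stabilization by search goes back to Mårtensson (1985) and Cusumano and Poolla (1988). Anderson et al. (2000) construct finite controller coverings, and Buchstaller and French (2016) bound gains in terms of covers of the uncertainty set. These are upper bounds. We give a regime in which the size of the controller net is also a lower bound on the stabilization time, up to the constant in the exponent.

**Limits of Adaptive Control.** Without misspecification, Megretski and Rantzer (2003) bound the scalar $\ell_2$-gain, and Chen and Hazan (2021) prove a $2^{\Omega(d)}$ lower bound. Rantzer (2026) and Ho (2026) solve single-input and scalar minimax problems exactly. Tsiamis et al. (2022) obtain exponential sample complexity from systems whose controllability deteriorates with dimension. Our plants have dimension-free stability parameters. We know of no earlier lower bound of order $\exp\exp\Omega(d^2)$, or one that quantifies the role of memory.

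**Misspecified Bandits.** Du et al. (2020) and Lattimore et al. (2020) use misspecification to hide a vector from $e^{\Omega(d)}$ queries. Our construction builds on this idea. The additional step is to use a cumulative error budget to hide a matrix for $e^{\Omega(d^2)}$ steps.

**Model Selection and Mixing.** Our upper bounds use the restart scheme and large probes of Chen et al. (2021), consistent models as in Ho et al. (2021), and halving as in Littlestone (1988). The third result also uses the link between the gap metric and commutant lifting (Georgiou, 1988), and a homotopy inspired by Megretski and Rantzer (1997). Kuipers and Ioannou (2010) study a different form of controller mixing.

### 1.3 Structure of the paper

Section 2 defines the setting, and Section 3 gives the results and the hard instance. Section 4 states the main lemmas. Appendices A, B and C contain the complete proofs.

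## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and sequences, and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$, and $\langle U,Z\rangle=\operatorname{tr}(U^\top Z)$. We write $x_{s:t}$ for $(x_s,\dots,x_t)$ and $\|f\|$ for the norm of the whole disturbance sequence. We set $x_t=0$ for $t\le0$ and $u_0=w_0=0$.

Call a matrix $F$ *$\gamma$-stable* if its spectral radius is below one and $\max_{|z|=1}\|(zI-F)^{-1}\|\le\gamma$. For such $F$ and any sequence $x$,
$$\|x_{s:t}\|\le\gamma\big(\|x_s\|+\|(x_{j+1}-Fx_j)_{j=s}^{t-1}\|\big). \tag{2}$$

**Assumption 1.** The matrices $A,B\in\mathbb R^{d\times d}$ satisfy $\|A\|,\|B\|\le M$. There is a *certificate* $K$ with $\|K\|\le M$ such that $A-BK$ is $\gamma$-stable. Here $M,\gamma\ge1$, and $B$ may have any rank.

**Assumption 2.** The misspecification has level $h$ and memory $m\in\{1,2,\dots,\infty\}$. That is, $w_t=\Delta_t(x_{t-m+1:t})$, and $\|w_{1:t}\|\le h\|x_{1:t}\|$ for every state sequence and every $t$.

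The case $m=\infty$ is the misspecification model of Chen et al. (2021). Applying Assumption 2 to a sequence whose early entries are replaced by zero gives
$$\|w_{s:t}\|\le h\|x_{s-m+1:t}\|. \tag{3}$$

**Optimal gain.** A controller chooses $u_t$ from $x_{1:t}$ and knows $d,m,M,\gamma,h$. Define
$$G(d,m)=\inf_{\text{controllers}}\ \sup\ \frac{\|x_{1:T}\|}{\|f_{0:T-1}\|}.$$
The supremum is over $A,B,\Delta$ satisfying both assumptions, all horizons $T$, and all nonzero $f_{0:T-1}$.

## 3 Main Construction and Results

**Theorem 1.** Let $M\ge1$, $\gamma\ge4$, $\delta=(2\gamma^2-5)^{-1/2}$ and $\delta<h<1/\gamma$. Put $c=(h/\delta-1)^2/3456$. For all $d\ge d_0(\gamma,h)$ and all $m$,
$$G(d,m)\ge\exp\exp\big(c\,d\min\{m,d\}\big).$$
On the random instance below, every randomized controller incurs at least this ratio with probability at least $1-e^{-cd\min\{m,d\}}$.

**Theorem 2.** If $h<1/\gamma$, there is $C=C(M,\gamma,h)$ such that, for all $d$ and $m$,
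$$G(d,m)\le\exp\exp\big(C\,d\min\{m,d\}\big).$$

**Theorem 3.** If $h<1/(2\gamma)$, there is $C=C(M,\gamma,h)$ such that, for all $d$ and $m$,
$$G(d,m)\le G(d,\infty)\le\exp\exp(Cd).$$

**The hard instance.** Let $n=\lfloor d/2\rfloor$ and write $x=(y,b)\in\mathbb R^n\times\mathbb R^n$. If $d$ is odd, add a coordinate with zero dynamics. Let $P$ cyclically permute the coordinates of $\mathbb R^n$, and let $U$ be a uniformly random orthogonal matrix. Set
$$A_U=\begin{pmatrix}(1-\delta)P&\delta U\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$
Define
$$k=\min\{n,\lceil m/2\rceil\},\quad \nu=\frac{h-\delta}{2},\quad a=\delta+\nu,\quad \lambda=1+\frac\nu k,\quad \mu=\delta+\frac\nu k.$$
The adversary tries to keep $y$ on the trajectory $y_t^\circ=(\lambda P)^{t-1}e_1$. The disturbance is
$$f_0=(e_1,0),\qquad f_t=(\mu Py_t^\circ,0)\ \text{ for }1\le t<k,\qquad f_t=0\ \text{ for }t\ge k.$$

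> **Algorithm 1: The misspecification $\Delta^U$ at time $t$.**
>
> 1. If $t<k$, output $(-\delta Ub_t,0)$.
> 2. Otherwise let $s=k\lfloor t/k\rfloor$, and put $\omega_j=\mu Py_j-\delta Ub_j$ for $s\le j\le t$.
> 3. Say that time $j\in[s,t]$ *passes* if
> $$\|\omega_{s:j}\|^2\le a^2\|x_{s:j}\|^2+(h^2-a^2)\|x_{s-k+1:s}\|^2. \tag{4}$$
> 4. Output $(\omega_t,0)$ if all times in $[s,t]$ pass, and $0$ otherwise.

The controller may know everything except $U$. The variable $b$ only stores the previous input. Removing it gives the following consequence.

**Corollary 4.** Fix $0<\delta\le1/6$ and $\delta<h<\sqrt2\delta$. Consider the fully actuated systems
$$x_{t+1}=(1-\delta)Px_t+\delta Uu_t+w_t+f_t$$
in $\mathbb R^n$. Let $w_t$ depend on the last $m$ state–input pairs, with $\|w_{1:t}\|\le h\|(x,u)_{1:t}\|$. If $U$ is known, gain $1/(2\delta-\sqrt2h)$ is attainable. If $U$ is unknown and $n$ is large, every controller has worst-case gain $\exp\exp\Omega(n\min\{m,n\})$.

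## 4 Analysis

**Admissibility of the instance (see App. A.1).** A controller that knows $U$ can use $b$ to oppose $y$. For small $\delta$, this raises the tolerable level from about $\delta$ to about $\sqrt2\delta$.

**Lemma 5.** For every orthogonal $U$, the instance satisfies Assumptions 1 and 2 with $M=1$.

**Hiding the matrix (see App. A.2).** While (4) holds, the misspecification cancels $\delta Ub_t$, and the observations reveal nothing about $U$. Since $h>\delta$, the energy of $b$ pays for this cancellation however large the inputs are. The controller can break (4) only through the cross term between $Py$ and $Ub$. As $y$ visits $k$ orthogonal directions, this requires correlation with $U$ in many directions at once.

**Lemma 6.** Let $\kappa=(h/\delta-1)^2/192$. Fix a sequence $b$ independent of $U$. On the states $(y_j^\circ,b_j)$, each time $t\ge k$ passes with probability at least $1-e^{-2\kappa nk}$.

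Theorem 1 and Corollary 4 follow by a union bound over time (App. A.3).

**Handling the unknown disturbance (see App. B.1).** A policy has *expansion* $R\ge1$ if the following holds. Whenever it starts at a time $s$, after any history, with $q=\|x_{1:s}\|>0$ and $q\ge\|f\|$, it keeps $\|x_{1:t}\|\le Rq$ and $\|u_t\|\le Rq$ for all $t\ge s$.

**Lemma 7.** If some policy has expansion $R$, then $G(d,m)\le5MR^2$.

**Matching the lower bound (see App. B.2).** We can count either controllers or short pieces of trajectories. There are $e^{O(d^2)}$ of the former and $e^{O(dm)}$ of the latter, up to constant accuracy.

**Lemma 8.** If $h<1/\gamma$, there is a policy with expansion $\exp\exp O(d^2)$. For finite $m$, there is also one with expansion $\exp\exp O(dm)$.

**Control below half the margin (see App. C).** Short probes first make all surviving models agree approximately on which trajectories the input can produce. We then express their control laws in common coordinates and average them. A slow instability eliminates a constant fraction of the models. A fast instability is essentially a short trajectory, and can occur only $e^{O(d)}$ times.

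**Lemma 9.** If $h<1/(2\gamma)$ and $m=\infty$, there is a policy with expansion $\exp\exp O(d)$.

The constants in Lemmas 8 and 9 depend only on $M,\gamma,h$. With Lemma 7, they prove Theorems 2 and 3.

## 5 Conclusions

In the range of Theorem 1, the memory of the misspecification determines the second exponent of the optimal gain. It grows from $d$ for memoryless errors to $d^2$ for memory $d$, where exhaustive search becomes optimal.

We have not located the exact onset of the $d^2$ regime. For large $\gamma$ it lies between the fractions $1/2$ and $1/\sqrt2+o(1)$ of the margin. Our adversary is also nonlinear and time-varying, and the lower bound does not address linear time-invariant unmodeled dynamics.

## Appendix A. The Lower Bound

Since $\delta<h<1/4$, we have $\delta<\mu\le a<h$ and $\lambda^{2k}\le e^{2\nu}<2$. In particular,
$$\|f\|^2\le1+(k-1)\mu^2\lambda^{2k}\le k.$$

### A.1 Proof of Lemma 5

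**The plant.** Take $K=\begin{pmatrix}0&0\\U^\top P^2&0\end{pmatrix}$. The matrices $A_U,B,K$ have norm at most one. The change of variables
$$\tilde y_t=P^{-t}y_t,\qquad \tilde b_t=P^{-t-1}Ub_t$$
preserves norms. It turns $A_U-BK$ into $n$ copies of $F=\begin{pmatrix}1-\delta&\delta\\-1&0\end{pmatrix}$. It therefore suffices to show that $F$ is $\gamma$-stable.

The characteristic polynomial is $p(z)=z^2-(1-\delta)z+\delta$. Its roots lie inside the unit circle because $\delta<1$ and $1-\delta<1+\delta$. For $|z|=1$ and $\sigma=1-\operatorname{Re}z$,
$$|p(z)|^2=4\delta^2+(2-8\delta-2\delta^2)\sigma+4\delta\sigma^2\ge4\delta^2,$$
since $\gamma\ge4$ gives $\delta<1/5$. Also $|z-1+\delta|=|p(z)-\delta|\le\frac32|p(z)|$. Hence
$$\|(zI-F)^{-1}\|_F^2=\frac{2+\delta^2+|z-1+\delta|^2}{|p(z)|^2}\le\frac1{2\delta^2}+\frac52=\gamma^2.$$

**The misspecification.** Algorithm 1 reads at most the last $2k-1\le m$ states. Fix any state sequence and horizon $T$. For $t<k$ we have $\|w_t\|\le a\|x_t\|$.

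In each block $[s,s+k-1]$, the algorithm outputs $(\omega_t,0)$ on an initial segment and zero afterwards. If this segment meets $[1,T]$, bound its energy by (4) at its last time up to $T$. The blocks are disjoint, and so are the intervals $[s-k+1,s]$. Summing gives
$$\|w_{1:T}\|^2\le a^2\|x_{1:T}\|^2+(h^2-a^2)\|x_{1:T}\|^2=h^2\|x_{1:T}\|^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 6

We first prove a standard concentration bound. For fixed $Z\in\mathbb R^{n\times n}$ and $r>0$,
$$\Pr\big[\langle U,Z\rangle>r\|Z\|_F\big]\le e^{-nr^2/6}. \tag{5}$$
Write a standard Gaussian matrix in polar form as $\Gamma=UH$. Then $U$ is uniform and independent of $H$, and $\mathbb EH=m_1I$, where $m_j=\mathbb E\operatorname{tr}(H^j)/n$. We have $m_2=n$ and $m_4=n(2n+1)$. Hölder's inequality gives $m_1^2\ge m_2^3/m_4\ge n/3$. By Jensen's inequality,
$$\mathbb Ee^{m_1\langle U,Z\rangle}\le\mathbb Ee^{\langle\Gamma,Z\rangle}=e^{\|Z\|_F^2/2}.$$
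This holds for all $Z$, so the Chernoff bound gives (5).

Now let $s=k\lfloor t/k\rfloor$, and put
$$Z=\sum_{j=s}^tPy_j^\circ b_j^\top,\qquad Y=\|y^\circ_{s-k+1:s}\|.$$
The vectors $Py_j^\circ$ in the sum are orthogonal, because there are at most $k\le n$ consecutive ones. Moreover $Y\ge\sqrt k\,\lambda^{-2k}\|y_t^\circ\|$. Therefore
$$\|Z\|_F\le\|y_t^\circ\|\,\|b_{s:t}\|\le\frac2{\sqrt k}\,Y\|b_{s:t}\|.$$
Expanding the square,
$$\|\omega_{s:t}\|^2=\mu^2\|y^\circ_{s:t}\|^2+\delta^2\|b_{s:t}\|^2-2\mu\delta\langle U,Z\rangle.$$
Both $a^2-\delta^2$ and $h^2-a^2$ are at least $\nu a$. So if time $t$ does not pass,
$$-2\mu\delta\langle U,Z\rangle>\nu a\big(\|b_{s:t}\|^2+Y^2\big)\ge2\nu a\,Y\|b_{s:t}\|\ge\nu a\sqrt k\,\|Z\|_F.$$
As $\mu\le a$, we may apply (5) to $-Z$ with $r=\nu\sqrt k/(2\delta)$. The probability is at most $\exp(-\nu^2nk/(24\delta^2))=e^{-2\kappa nk}$. $\blacksquare$

### A.3 Proofs of Theorem 1 and Corollary 4

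**Theorem 1.** Condition on the controller's randomness. Define a reference run by showing the controller the states $(y_t^\circ,b_t^\circ)$, where $b_1^\circ=0$ and $b_{t+1}^\circ$ is the second block of its input $u_t$. This run does not depend on $U$.

Let $T=\lfloor e^{\kappa nk}\rfloor$. By Lemma 6, all times in $[k,T]$ pass on the reference run with probability at least $1-e^{-\kappa nk}$. On this event, the true run equals the reference run through time $T+1$. Indeed, if they agree through time $t\le T$, then
$$w_t+f_t=(\mu Py_t^\circ-\delta Ub_t^\circ,\,0).$$
Thus $y_{t+1}=(1-\delta+\mu)Py_t^\circ=y_{t+1}^\circ$ and $b_{t+1}=b_{t+1}^\circ$.

It follows that
$$\log\frac{\|x_{1:T+1}\|}{\|f_{0:T}\|}\ge\log\frac{\lambda^T}{\sqrt k}\ge\frac{\nu T}{2k}-\frac{\log k}2\ge e^{\kappa nk/2}.$$
The last inequality holds for large $n$, uniformly in $1\le k\le n$. Finally, $nk\ge d\min\{m,d\}/9$ and $c=\kappa/18$. $\blacksquare$

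**Corollary 4.** If $U$ is known, play $u_t=-U^\top Px_t$. The closed-loop matrix is $(1-2\delta)P$, so
$$2\delta\|x_{1:T}\|\le\sqrt2h\|x_{1:T}\|+\|f_{0:T-1}\|.$$
For the lower bound, use Algorithm 1 with $(x_t,u_t)$ in place of $(y_t,b_t)$, and drop the zero blocks of $w$ and $f$. The level bound and Lemma 6 used only $\delta<h<1/4$. The reference run, now with $b_t^\circ=u_t$, is still independent of $U$. The preceding proof applies. $\blacksquare$

## Appendix B. The Matching Upper Bound

### B.1 Proof of Lemma 7

Play zero until the first nonzero state. Then start the policy with $q=\|x_{1:t}\|$. Replace its input by zero whenever that input is undefined or has norm above $Rq$. Whenever $\|x_{1:t}\|>Rq$, restart with the new budget $q=\|x_{1:t}\|$.

For a horizon $T$, causality lets us assume $f_t=0$ for $t\ge T$. The first budget is at most $\|f\|$. A restart can occur only if $q<\|f\|$, and by (1) the new budget is then at most
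$$Rq+(2M+h)Rq+\|f\|\le5MR\|f\|.$$
At all times, $\|x_{1:t}\|$ is at most $R$ times the current budget. $\blacksquare$

### B.2 Proof of Lemma 8

Let $\eta=(1/\gamma-h)/4$, and let $q\ge\|f\|$ be the initial budget. We use the fact that a ball of radius $r$ in a $D$-dimensional normed space has an $\varepsilon$-net of size $(1+2r/\varepsilon)^D$.

Both policies run in epochs. An epoch starts at a time $s$ with $q_s=\|x_{1:s}\|$. It plays $u_t=-Kx_t$ for one $K$ with $\|K\|\le M$, and finishes at the first $t$ with $\|x_{1:t}\|>\alpha q_s$. By (1), an epoch multiplies $\|x_{1:t}\|$ by at most $5M^2\alpha$. If at most $J$ epochs finish, the expansion is at most
$$M(5M^2\alpha)^{J+1}. \tag{6}$$

**Counting controllers.** This is the Cusumano–Poolla search. Try the elements of an $(\eta/M)$-net of $\{K:\|K\|\le M\}$ in turn, with $\alpha=1/\eta$. The net has size $J=e^{O(d^2)}$. For an element near a certificate, (2) gives
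$$\|x_{1:t}\|\le q_s+\gamma\big(2q_s+(h+\eta)\|x_{1:t}\|\big).$$
Hence $\|x_{1:t}\|\le q_s/\eta$, and that epoch never finishes. Now apply (6).

**Counting trajectories.** Let $N=\lceil m/\eta\rceil$. A *window* of length $j\le N$ starting at time $i$ is
$$\zeta=(x_{i-m+1:i+j},\,u_{i:i+j-1}).$$
For a pair $\theta=(A',B')$ satisfying Assumption 1, define
$$X(\zeta)=\|x_{i-m+1:i+j}\|,\qquad E_\theta(\zeta)=\big\|(x_{t+1}-A'x_t-B'u_t)_{t=i}^{i+j-1}\big\|.$$
The seminorm $E_\theta$ is $3M$-Lipschitz. Our windows satisfy $\|\zeta\|\le2MX(\zeta)$ and $E_\theta(\zeta)\le3M^2X(\zeta)$, so those with $X(\zeta)=0$ can be ignored.

For each length, partition the ball of radius $2M$ into cells of diameter at most $\eta/(3M)$. The *type* of $\zeta$ is its length together with the cell of $\zeta/X(\zeta)$. We need at most
$$J=N(1+24M^2/\eta)^{d(m+2N)}=e^{O(dm)}$$
types. Within a type, the ratio $E_\theta/X$ varies by at most $\eta$.

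When an epoch $[s,t]$ finishes, cut it into windows at the times $i\in(s,t)$ in one residue class modulo $N$, and store them. By averaging, we can choose the class so that $\sum_i\|x_{i-m+1:i}\|^2\le(m/N)\|x_{1:t}\|^2$. The windows of the epoch then satisfy
$$\sum_\zeta X(\zeta)^2\le(1+\eta)\|x_{1:t}\|^2. \tag{7}$$

Call $\theta$ *consistent* if, over all stored windows,
$$\sum_\zeta\big(E_\theta(\zeta)-hX(\zeta)\big)_+^2\le q^2.$$
The true pair is consistent by (3), because different windows contain disjoint transitions. In each epoch, the policy picks a consistent $\theta$ and plays its certificate. We take $\alpha=5M^2\sqrt J/\eta^2$.

Call a type *saturated* if its stored windows have $\sum X^2\ge q^2/\eta^2$. For a consistent $\theta$, some stored window of each saturated type has $E_\theta/X\le h+\eta$. Every window of that type therefore has $E_\theta/X\le h+2\eta$.

Suppose an epoch $[s,t]$ using $\theta$ finishes without saturating a new type. Its windows of unsaturated types have $\sum X^2\le Jq^2/\eta^2$. By (7), the total residual of $\theta$ in the epoch has norm at most
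$$(h+3\eta)\|x_{1:t}\|+3M^2\sqrt J\,q/\eta.$$
Apply (2) to the closed-loop matrix of $\theta$. Since $1-\gamma(h+3\eta)=\gamma\eta$, we get
$$\eta\|x_{1:t}\|\le2q_s+3M^2\sqrt J\,q/\eta.$$
Thus $\|x_{1:t}\|\le\alpha q_s$, a contradiction. Every finished epoch saturates a new type, so at most $J$ epochs finish. Now apply (6). $\blacksquare$

## Appendix C. Control Below Half the Margin

We prove Lemma 9. Fix $h<h_1<h_2<1/(2\gamma)$. Define $\varphi<\pi/6$ by $\sin\varphi=\gamma h_2$, and put $\beta=\sin2\varphi$.

In this appendix, $C$ and $c$ are positive constants depending only on $M,\gamma,h$, which may change between occurrences. We choose $\varepsilon>0$ sufficiently small in terms of these constants and set $N=\lceil\varepsilon^{-4}\rceil$. Neither depends on $d$.

We will use an elementary fact. If $\xi\ne0$ and $\|\xi-g\|\le\|\xi\|\sin\psi$ with $0\le\psi<\pi/2$, then $g\ne0$ and the angle between $\xi$ and $g$ is at most $\psi$.

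### C.1 Models and epochs

**Estimating $B$.** For $i=1,\dots,d$, play $u_t=\Lambda\|x_{1:t}\|e_i$, where $\Lambda=(M+2)\sqrt d/\varepsilon^2$. Let $x_{t+1}/\|u_t\|$ be column $i$ of $\hat B$. Each column has error at most $(M+2)/\Lambda$, so $\|\hat B-B\|\le\varepsilon^2$. This stage multiplies $\|x_{1:t}\|$ by at most $(C\Lambda)^d$.

Let $\mathcal V$ be the span of the left singular vectors of $\hat B$ with singular value at least $\varepsilon$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. To *apply* $v\in\mathcal V$ is to play $u=\hat B^+v$. Then
$$\|u\|\le\|v\|/\varepsilon,\qquad\|Bu-v\|\le\varepsilon\|v\|,\qquad\|(I-\Pi)B\|\le2\varepsilon.$$

**Models.** A model is a pair $\theta=(F_\theta,L_\theta)$. Here $F_\theta$ is $\gamma$-stable with $\|F_\theta\|\le2M^2$, and $L_\theta:\mathbb R^d\to\mathcal V$ is linear with $\|L_\theta\|\le M^2$. Initially, the *survivors* form an $\varepsilon$-net of the models in spectral norm, of size at most $(C/\varepsilon)^{2d^2}$. Let $\theta^*$ be a net point near $(A-BK,\Pi BK)$, where $K$ is a true certificate.

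**Epochs.** Consider an epoch starting at time $s$, and now write $q=\|x_{1:s}\|\ge\|f\|$. Let $v_j$ be its $j$th applied input, and let $\xi_j=x_{s+j}$. Let $S$ be the delay $S(\xi_1,\xi_2,\dots)=(0,\xi_1,\dots)$, truncated on finite sequences. Define
$$\Phi_\theta=(I-F_\theta S)^{-1},\qquad r_\theta=v+L_\theta S\xi,\qquad \rho_\theta=(I-F_\theta S)\xi-r_\theta.$$
Then $r_\theta$ takes values in $\mathcal V$, and
$$\xi=\Phi_\theta r_\theta+\Phi_\theta\rho_\theta,\qquad\|\Phi_\theta\|\le\gamma. \tag{8}$$
We have $\|v_j\|\le2\|Bu_{s+j-1}\|$ and $\|A-F_{\theta^*}-L_{\theta^*}\|\le C\varepsilon$. So (1) gives
$$\|v_{1:j}\|\le C(\|\xi_{1:j}\|+q),\qquad\|\rho_{\theta^*}\|\le(h+C\varepsilon)\|\xi\|+Cq. \tag{9}$$

Every finished epoch will satisfy $\|\xi\|\ge q/\varepsilon$. The *score* of $\theta$ in it is $\|\rho_\theta\|/\|\xi\|$. After the epoch, delete all survivors with score above $h_1$. By (9), $\theta^*$ is never deleted.

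An epoch *refutes* a model that survived until its start if the score exceeds $h_2$. An epoch of length $t$ is *concentrated* if $\|\xi_{1:t-N}\|\le\varepsilon\|\xi\|$. This is automatic for $t\le N$.

**Lemma 10.** At most $(C/\varepsilon)^{2dN}$ concentrated epochs refute a model.

*Proof.* Divide each such record $(\xi,v)$ by $\|\xi\|$. Align the records at their final times by adding leading zeros. Scores are unchanged. By (9), the last $N$ steps lie in a ball of radius $C$ in $\mathbb R^{2dN}$, and the earlier part has norm at most $C\varepsilon$.

Take two such epochs. A model refuted by the later one survived the earlier one, so its two scores differ by more than $h_2-h_1$. The linear map $(\xi,v)\mapsto\rho_\theta$ has norm at most $C$. The final $N$ steps of the two records are therefore at distance at least $(h_2-h_1)/C-C\varepsilon\ge\varepsilon$. A volume bound completes the proof. $\blacksquare$

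### C.2 Probing

Before each epoch, pick any survivor $\theta_0$, and abbreviate its subscript to $0$. Put $\mathcal G_\theta^N=\Phi_\theta(\mathcal V^N)$, a space of sequences of length $N$. Call $\theta$ *close* if
$$\operatorname{dist}(g,\mathcal G_0^N)\le\beta\|g\|\qquad\text{for all }g\in\mathcal G_\theta^N.$$

If some survivor $\theta$ is not close, run a *probing epoch*. Take a violating $g=\Phi_\theta r$ and apply $v=r-L_\theta S\xi$ for $N$ steps. By (9), $\|r\|\le C(\|\xi\|+q)$. Scaling $r$ in advance to a sufficiently large constant times $q/\varepsilon$ thus ensures $\|\xi\|\ge q/\varepsilon$.

This epoch is concentrated, and it refutes $\theta$ or $\theta_0$. Otherwise (8) puts both $g$ and $\Phi_0r_0\in\mathcal G_0^N$ within angle $\varphi$ of $\xi$. That would give $\operatorname{dist}(g,\mathcal G_0^N)\le\beta\|g\|$.

### C.3 Common coordinates

We use the following form of the Sz.-Nagy–Foias commutant lifting theorem (Foias and Frazho, 1990).

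> Let $V$ and $S$ be isometries on Hilbert spaces $\mathcal E$ and $\mathcal H$. Let $\mathcal G\subseteq\mathcal H$ be a closed $S$-invariant subspace, and let $\Pi^\perp$ be the orthogonal projection onto $\mathcal G^\perp$. If a bounded operator $X:\mathcal E\to\mathcal G^\perp$ satisfies $XV=\Pi^\perp SX$, then there is $Y:\mathcal E\to\mathcal H$ with $YV=SY$, $\Pi^\perp Y=X$ and $\|Y\|=\|X\|$.

The real case follows by complexifying and taking real parts.

**Lemma 11.** If $\theta$ is close, there is a causal linear operator $Q_\theta$ on $\ell_2(\mathcal V)$ with $\|Q_\theta\|\le C$ and
$$\|\Phi_\theta r-\Phi_0Q_\theta r\|\le(\beta+C/N)\|\Phi_\theta r\|\qquad\text{for all }r\in\ell_2(\mathcal V).$$

*Proof.* Let $\mathcal G_\theta=\Phi_\theta\ell_2(\mathcal V)$. This is a closed $S$-invariant subspace of $\ell_2(\mathbb R^d)$. We first pass from horizon $N$ to the infinite horizon by a partition of unity.

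Take $g=\Phi_\theta r\in\mathcal G_\theta$ and $y\perp\mathcal G_0$. Then $z=\Phi_0^*y$ takes values in $\mathcal V^\perp$. It satisfies $\|z\|\le\gamma\|y\|$ and $y_t=z_t-F_0^\top z_{t+1}$.

For $i\ge0$, let $\chi_i(t)=\cos(\pi t/N-\pi i/2)$ if $|t-iN/2|\le N/2$, and zero otherwise. These functions are $(\pi/N)$-Lipschitz, and $\sum_i\chi_i(t)^2=1$ for $t\ge0$.

Fix $\chi=\chi_i$. Choose an interval $W$ of $N$ positive integers that contains every positive integer where $\chi\ne0$. Let $W^+$ extend it by one step on each side. Regard $\mathcal G_\theta^N$ and $\mathcal G_0^N$ as spaces of sequences on $W$. For $t\in W$,
$$\begin{aligned}
\big((I-F_\theta S)(\chi g)\big)_t&=\chi(t)r_t+\big(\chi(t)-\chi(t-1)\big)F_\theta g_{t-1},\\
\big((I-F_0S)^*(\chi z)\big)_t&=\chi(t)y_t+\big(\chi(t)-\chi(t+1)\big)F_0^\top z_{t+1}.
\end{aligned}$$
The first identity and closeness give
$$\operatorname{dist}(\chi g,\mathcal G_0^N)\le\beta\|\chi g\|+(C/N)\|g_{W^+}\|.$$
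The left side of the second identity is orthogonal to $\mathcal G_0^N$. So the projection of $\chi y$ onto $\mathcal G_0^N$ has norm at most $(C/N)\|z_{W^+}\|$. Hence
$$|\langle\chi g,\chi y\rangle|\le\beta\|\chi g\|\|\chi y\|+(C/N)\|g_{W^+}\|\big(\|y_{W^+}\|+\|z_{W^+}\|\big).$$
The intervals $W^+$ have bounded overlap. Summing over $i$ and using Cauchy–Schwarz gives
$$|\langle g,y\rangle|\le(\beta+C/N)\|g\|\|y\|.$$

Let $\Pi^\perp$ project onto $\mathcal G_0^\perp$, and let $X$ be its restriction to $\mathcal G_\theta$. We have shown $\|X\|\le\beta+C/N$. Since $\mathcal G_0$ is $S$-invariant, $XS=\Pi^\perp SX$ on $\mathcal G_\theta$. Commutant lifting gives $Y$ with $YS=SY$, $\|Y\|=\|X\|$, and $g-Yg\in\mathcal G_0$ for all $g\in\mathcal G_\theta$.

Set $Q_\theta=\Phi_0^{-1}(I-Y)\Phi_\theta$. It maps $\ell_2(\mathcal V)$ into itself and satisfies both bounds. It commutes with $S$, so it is causal. $\blacksquare$

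Take $Q_0=I$, and define $p_\theta=Q_\theta r_\theta$. By causality and (9),
$$\|(p_\theta)_{1:j}\|\le C(\|\xi_{1:j}\|+q). \tag{10}$$

**Lemma 12.** Suppose a finished epoch of length $t$ has $\|\xi_t\|\le\varepsilon\|\xi\|$. Every close survivor $\theta$ that it does not refute satisfies
$$\langle\xi,\Phi_0p_\theta\rangle\ge c\|\xi\|^2.$$

*Proof.* Extend $\xi$ and $r_\theta$ by zeros. Then $(I-F_\theta S)\xi-r_\theta$ consists of $\rho_\theta$ followed by the single entry $-F_\theta\xi_t$. Put $g=\Phi_\theta r_\theta$ and $g'=\Phi_0Q_\theta r_\theta$. The score bound and Lemma 11 give
$$\|\xi-g\|\le(\sin\varphi+C\varepsilon)\|\xi\|,\qquad\|g-g'\|\le(\sin2\varphi+C\varepsilon)\|g\|.$$
Thus $\|g'\|\ge c\|\xi\|$, and the angle between $\xi$ and $g'$ is at most $3\varphi+C\varepsilon$. Since $3\varphi<\pi/2$, we get $\langle\xi,g'\rangle\ge c\|\xi\|^2$. By causality, the first $t$ entries of $g'$ are $\Phi_0p_\theta$. $\blacksquare$

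### C.4 Mixing

If all survivors are close, run a *mixing epoch*. Let $\bar p$ be the average of $p_\theta$ over the survivors. Let $t_1$ be the first time with $\|\xi_{1:t_1}\|\ge q/\varepsilon$. Set $\tau_j=1$ for $j\le t_1$, and $\tau_j=1-(j-t_1)/N$ afterwards. The value $\tau_j$ is known before $v_j$ is chosen.

By causality we can write
$$\tau_j\bar p_j+(1-\tau_j)(p_0)_j=D_jv_j+o_j.$$
Here $D_j$ is a known linear map on $\mathcal V$. The vector $o_j\in\mathcal V$ depends only on earlier steps and has norm at most $C(\|\xi_{1:j-1}\|+q)$. Form $\tilde D_j$ by raising all singular values of $D_j$ below $\varepsilon$ to $\varepsilon$, and apply $v_j=-\tilde D_j^{-1}o_j$. Then
$$\|\tau_j\bar p_j+(1-\tau_j)(p_0)_j\|\le\varepsilon\|v_j\|,\qquad\|v_j\|\le\frac C\varepsilon\big(\|\xi_{1:j-1}\|+q\big). \tag{11}$$
The epoch finishes at the first $t\ge t_1$ with $\|\xi_t\|\le\varepsilon\|\xi_{1:t}\|$ or $t=t_1+N$. If $t_1$ does not exist, it continues forever.

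**Lemma 13.** A finished mixing epoch either refutes at least a fraction $c$ of the survivors, or is concentrated and refutes at least one.

*Proof.* The epoch did not finish at times $t_1,\dots,t-1$. Hence
$$q/\varepsilon\le\|\xi_{1:i}\|\le(1-\varepsilon^2)^{(t-1-i)/2}\|\xi\|\qquad(t_1\le i<t). \tag{12}$$
Freeze the weight at its final value, and put $p^*=\tau_t\bar p+(1-\tau_t)p_0$. For $j\le t$ we have $\tau_j-\tau_t=\frac1N\sum_{i=t_1}^{t-1}\mathbf 1[j\le i]$. So (9)–(12) give
$$\|p^*\|\le\varepsilon\|v\|+\frac1N\sum_{i=t_1}^{t-1}\|(\bar p-p_0)_{1:i}\|\le C\Big(\varepsilon+\frac1{N\varepsilon^2}\Big)\|\xi\|\le C\varepsilon\|\xi\|. \tag{13}$$

*Case 1: $t-t_1\le\varepsilon N$.* Then $\|\xi_t\|\le\varepsilon\|\xi\|$ and $\tau_t\ge1-\varepsilon$. By (10) and (13), $\|\bar p\|\le C\varepsilon\|\xi\|$. Let $\sigma$ be the refuted fraction. Use Lemma 12 for unrefuted survivors and (10) for the others:
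$$(1-\sigma)c-\sigma C\le\frac{\langle\xi,\Phi_0\bar p\rangle}{\|\xi\|^2}\le C\varepsilon.$$
For small $\varepsilon$, this bounds $\sigma$ below by a positive constant.

*Case 2: $t-t_1>\varepsilon N$.* Since $t-N\le t_1$ and $\varepsilon N\ge\varepsilon^{-3}$, inequality (12) at $i=t_1$ shows that the epoch is concentrated.

Suppose $\|\xi_t\|\le\varepsilon\|\xi\|$. The sequence $p^*$ is a convex combination of the $p_\theta$. If no survivor were refuted, Lemma 12 would give $\langle\xi,\Phi_0p^*\rangle\ge c\|\xi\|^2$, contradicting (13).

Otherwise $t=t_1+N$, so $p^*=r_0$. By (8) and (13), the score of $\theta_0$ is at least $1/\gamma-C\varepsilon>h_2$. $\blacksquare$

### C.5 Proof of Lemma 9

Since $\theta^*$ always survives, at most $Cd^2\log(C/\varepsilon)$ epochs refute a constant fraction of the survivors. Every other finished epoch is concentrated and refutes a model. By Lemma 10, only $e^{O(d)}$ epochs finish.

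The second bound in (11) also holds in probing epochs. Every step of an epoch therefore has $\|u_t\|\le C\varepsilon^{-2}\|x_{1:t}\|$ and multiplies $\|x_{1:t}\|$ by at most $C/\varepsilon$. A probing epoch has $N$ steps. A mixing epoch has $\|\xi_{1:j}\|<q/\varepsilon$ before time $t_1$, and at most $N+1$ steps from then on.

Each epoch, finished or not, thus multiplies $\|x_{1:t}\|$ by at most $(C/\varepsilon)^{N+2}$, which does not depend on $d$. Including the factor $(C\Lambda)^d$ for estimating $B$, the expansion is $\exp\exp O(d)$. $\blacksquare$
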